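# Learning weak synapses of threshold neurons with smooth noise: optimal recording time from finely timed spikes, with hidden neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karbasi, Salavati and Vetterli (2018) state that the signs of the synapses of a noisy threshold neuron can be learned in the limit of infinite data, provided that hidden neurons act as independent, balanced noise. We prove a finite-time guarantee for recurrent networks that also identifies absent synapses. We assume that synapses make the potential jump after a delay, that each neuron has private noise that is nondegenerate and not rough (white noise is excluded), and that spikes are timed to within a small multiple of the weakest weight $\varepsilon$. Let all degrees be at most $k$ and all weights at most $\gamma$ in size. If $k\gamma^2\le c\varepsilon$, a one-pass algorithm recovers the signed graph on $n$ recorded neurons with probability $1-\beta$ from a recording of length $O(\varepsilon^{-1}\log(n/\varepsilon\beta))$, for any number of hidden neurons. This length is optimal up to a constant, and is shorter than the order $\varepsilon^{-2}$ needed in regular intensity-based models. The condition is also sharp up to a constant: if $k\gamma^2\ge\varepsilon$, hidden neurons can imitate a synapse exactly. For bounded in-degree and weak hidden excitation, a slower algorithm attains the same recording length under strong coupling.

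**Keywords** Synaptic connectivity · Integrate-and-fire neurons · Hidden neurons · Cross-correlogram · Minimax rate

## 1 Introduction

Recording spikes is far easier than tracing synapses. It is therefore natural to ask when spike times determine the synaptic graph, and how long one has to record.

The main theorem of Karbasi et al. (2018, Theorem 1) addresses the first question for Leaky Integrate-and-Fire (LIF) neurons with a hard threshold, coloured noise and unknown delays. It asserts that a hinge-loss estimator eventually gives each existing synapse its correct sign. It provides no rate and does not cover absent synapses. It requires an inference kernel matrix $K'$ whose product $K^\top K'$ with the true kernel matrix is positive definite, and it treats hidden neurons as independent sources with zero net effect.

We keep the hard threshold, the unknown delays and the instantaneous onset of the exponential kernel used in that work, and we exploit the following effect. When the noise moves at a bounded speed, an excitatory jump of size $\varepsilon$ triggers an immediate spike with probability of order $\varepsilon$. An inhibitory jump of that size prevents spikes for a time of order $\varepsilon$. In both cases a correlogram bin of width proportional to $\varepsilon$ changes by a large factor, so logarithmically many counts per bin should suffice. The difficulty is to prove that feedback and hidden neurons neither create nor erase these features, uniformly in the size and degree of the network.

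Our hypotheses and those of Karbasi et al. are not nested. We need neither a matching kernel nor balance, and hidden neurons may be dependent. In exchange, we need regular noise, fine timing, and a bound on the strength of hidden pathways. We show that the last two requirements are necessary for our conclusion.

## 2 Related work

For noise-free LIF neurons, weights can be obtained from linear equations (Van Bussel et al. 2011) or by perceptron learning (Memmesheimer et al. 2014). Karbasi et al. (2018) is the closest work that allows noise and hidden traffic. Its theorem needs further hypotheses, and we do not use it. To see this, take one input of weight 1, a matrix $K=K'$ with independent fair $0/1$ entries, threshold 0, and zero-mean white noise with $\Pr\{v\ge-1\}<1/2$. Most slots with $K_t=1$ are silent, so the regularized hinge loss is eventually minimized by the weight $-1$.

The finite-time guarantees known to us concern neurons that fire with a stochastic intensity. Duarte et al. (2019) estimate interaction graphs by conditioning on local spike patterns. De Santis et al. (2022, 2026) classify a synapse from its two endpoints alone; the excitatory error exponent in the later paper is of fourth order in the synaptic effect. Mossel and Sridhar (2026) recover the undirected graph of a sparse, partially observed Hawkes process in polylogarithmic time. Linkerhägner et al. (2026) obtain the optimal order $\log n$ for fully observed, sparse, weakly coupled Hawkes processes.

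If the intensity is bounded below and Lipschitz in the potential, a weight $\varepsilon$ contributes a Kullback–Leibler divergence $O(\varepsilon^2)$ per unit time. A recording of order $\varepsilon^{-2}$ is then unavoidable. Volgushev et al. (2015) observed a similar inverse-square law experimentally.

The mechanism we use is classical. At low noise, the correlogram of a threshold neuron follows the derivative of the postsynaptic potential (Knox 1974; Fetz and Gustafsson 1983; Herrmann and Gerstner 2001). Fetz (1988) notes that effects convolve along a pathway and add across parallel pathways, which is the heuristic behind our quantity $k\gamma^2$. Platkiewicz et al. (2021) use fine timing for monosynaptic inference. It is also well known that singular densities permit fast rates (Ibragimov and Has'minskii 1981). Our proofs borrow the cluster viewpoint of Hawkes and Oakes (1974) and a moment argument of Khas'minskii (1959). Our second algorithm searches over conditioning sets, as in Bresler et al. (2013).

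Under the assumptions of Section 5, the present paper contributes the following.

1. **Optimal recording time.** Excitatory, inhibitory and absent synapses are all identified in time of order $\varepsilon^{-1}\log(n/\varepsilon\beta)$, with a matching lower bound.
2. **Hidden neurons.** They may relay, feed back and supply common input. The condition $k\gamma^2\le c\varepsilon$ is sufficient, and it is necessary up to the constant.
3. **Strong coupling.** That condition can be dropped when in-degrees are bounded and hidden excitation is weak.

## 3 Model formulation and problem statement

**Neurons' model** Time runs in slots $t\in\delta\mathbb Z$, where $1/\delta$ is an integer. The potential of neuron $i$, measured from its threshold, is
$$h_i(t)=u_i(t)+v_i(t).$$
Here $v_i$ is private noise, and $u_i$ collects synaptic input, reset and any shared drive. The neuron is *refractory* at $t$ if it fired in $[t-r,t)$, where $r\ge1$ is an integer. For $t>0$ it fires, written $y_i(t)=1$, exactly when it is not refractory and $h_i(t)\ge0$.

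A random element $Z$ contains the external drive and the spikes up to time 0, which also respect the refractory period. Each $v_i$ is adapted to a filtration $\mathcal V_i(t)$. These filtrations and $Z$ are mutually independent. We write $\mathcal F_t$ for the $\sigma$-field generated by $Z$ and all $\mathcal V_i(t)$.

**Network model** The network is finite, and $n\ge2$ of its neurons are recorded. The synapse from $j$ to $i\ne j$ has weight $g_{ij}\in\mathbb R$ and an unknown delay $d_{ij}\in[1,D]\cap\delta\mathbb Z$, where $D$ is an integer. The excitation and inhibition arriving at $i$ are
$$J_i^\pm(t)=\sum_j g_{ij}^\pm\,y_j(t-d_{ij}),$$
where $g^\pm=\max(\pm g,0)$. Between recorded neurons, positive weights are at least $\varepsilon\in(0,1]$, and negative weights are at most $-b$ for some $b\ge\varepsilon$.

**Problem statement** From the recorded spikes in $(0,T]$, we want to find $\operatorname{sign}(g_{ij})\in\{-1,0,1\}$ for all recorded pairs simultaneously, with probability at least $1-\beta$.

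## 4 The inference algorithms

Both algorithms use a bin width $\eta\in\delta\mathbb N$ and a level $c_1>0$. These depend on $\varepsilon$, $\delta$ and the constants in our assumptions, but not on the kernels, the delays or the noise laws. The *bins* are the intervals $(q\eta,(q+1)\eta]\subset(0,D+1]$ with $q$ an integer. A count is a *peak* if it is at least $c_1\varepsilon T/2$, and a *gap* if it is at most $c_1\eta T/2$.

**Algorithm 1.** For each ordered pair $(i,j)$:

1. For each bin $I$, let $Y_{ij}(I)$ be the number of spike times $t\in(H,T]$ of $i$ such that $j$ fired in $t-I$. The constant $H$ is introduced below.
2. Return $+1$ if some count is a peak. Otherwise return $-1$ if some count is a gap, and $0$ if none is.

This takes one pass over the data and $O(n^2T)$ operations. It needs $O(n/\varepsilon)$ counters per postsynaptic neuron.

**Algorithm 2.** For each ordered pair $(i,j)$:

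1. For each set $S$ of at most $k$ other recorded neurons, compute $Y^S_{ij}(I)$ as above, keeping only those $t$ for which $S\cup\{i\}$ is silent in $[t-H,t-1]$.
2. Return $+1$ if every $S$ has a peak. Otherwise return $-1$ if some $S$ has a gap, and $0$ if none has.

For fixed $k$, this takes $O(n^{k+2}T)$ operations.

## 5 Theoretical analysis

Fix constants $L,\rho\ge1$ and $p>0$, and integers $H>\max(r,D)$ and $F$. Together with $r$ and $D$, we call these the *model constants*. The first assumption replaces knowledge of the kernel.

**(C1) Jumps and slow changes.** For every neuron, $u_i(t)$ is a function of $Z$ and of the spikes emitted up to time $t-1$. We have $u_i<L$, and $h_i<0$ in the last slot of each refractory period. If $i$ is not refractory at $t$, then
$$u_i(t)-u_i(t-\delta)=J_i^+(t)-J_i^-(t)+e_i(t),\qquad |e_i(t)|\le\rho\delta .$$
If $i$ has not fired in $[t-H,t)$, then also $u_i(t)\ge-L$ and $|e_i(t)|\le L\delta$. These properties persist if some neurons are prevented from firing from some time on.

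The term $e_i$ can contain leak, unknown kernel shapes, adaptation and nonstationary common input. The next two assumptions concern the private noise of every neuron. For $t\ge1$, $a\in\mathbb R$ and $x\ge0$, let
$$X(a,x)=\{v_i(t-\delta)<a\le v_i(t)+x\}.$$

**(C2) Bounded crossing rate.** $\Pr\{X(a,x)\mid\mathcal V_i(t-1)\}\le\rho(\delta+x)$.

**(C3) Fast rises are rare.** For $0<\kappa\le1$, let $R_\kappa$ be the event that $v_i(t)-v_i(t-s)\ge b/2$ for some $0<s\le\kappa\varepsilon$. Then $\Pr\{X(a,x)\cap R_\kappa\mid\mathcal V_i(t-1)\}\le\kappa\rho(\delta+x)$.

We also need enough firing data. Divide time into *frames* $(t_0,t_0+F]$ with $t_0=0,F,2F,\dots$. In each frame, fix integer times $t_1\ge t_0+H$ and $t_2\ge t_1+D+2$, and put $s_0=t_2-D-2$.

**(C4) Occasional ramps.** For each recorded neuron and each frame, there is an event $E_i\in\mathcal V_i(t_1)$ with $\Pr\{E_i\mid\mathcal V_i(t_0)\}\ge p$. On $E_i$ we have $v_i\le-L$ throughout $[t_1-H,t_1]$, and
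$$\Pr\{v_i\text{ gains at least }(L+1)\delta\text{ in each slot of }(t_1,t_2],\ v_i(t)\in U\mid\mathcal V_i(t_1)\}\ge p|U|$$
for every slot $t\in[s_0,t_2]$ and every interval $U\subset[-L-1,L]$.

**(C5) Occasional silence** (not needed for Theorem 1). For each neuron and each frame, $\Pr\{v_i\le-L\text{ on }[t_1-H,t_2]\mid\mathcal V_i(t_0)\}\ge p$.

The following lemma gives LIF networks that satisfy these assumptions. Their noise may be nonstationary and have long memory.

**Lemma 1** *Suppose that $\sum_j|g_{ij}|\le G$ for all $i$. Let $t_f$ be the last spike of $i$ up to $t-1$, and let*
$$u_i(t)=\sum_{t_f<t'\le t}\big(J_i^+(t')-J_i^-(t')\big)e^{-(t-t')/\tau_m}-Re^{-(t-t_f)/\tau_m}.$$
*Let $v_i$ be the sum of two independent terms.*

- *The first interpolates linearly between knots spaced $1/3$ apart. Given the earlier knots, each knot has a density supported on $[-A,A]$ and bounded there between two positive constants.*
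- *The second is private hidden traffic: $m\ge0$ independent spike trains, filtered by $e^{-t/\tau_m}$, with bounded weights of which the positive ones are at most $b/4$. Each train has spikes more than 1 apart and conditional firing probability at most $\min(\nu\delta,1/2)$ per slot.*

*If $A$ and then $R$ are chosen large enough, (C1)–(C5) hold with constants that do not depend on $\delta$, $\varepsilon$ or the size of the network.*

(Proof in Appendix A.1.) Applying the reset one time unit late has no effect on the spikes, since this falls within the refractory period.

### 5.1 Networks with arbitrarily many hidden neurons

In this subsection every neuron, recorded or hidden, has in-degree and out-degree at most $k$, where $k\ge1$. All weights satisfy $|g_{ij}|\le\gamma$, where $\gamma\ge\varepsilon$. The main step is to control the correlogram from an arbitrary past.

**Lemma 2** *Assume (C1)–(C4). There are $c_0,C_0,c_1,C_1>0$, depending only on the model constants, with the following property. Suppose that $k\gamma\le c_0$, $\delta\le\eta\le\varepsilon/(8\rho)$ and $B\ge C_0/\varepsilon$. For a slot $t_*\ge0$, let $\mu(I)$ be the expected contribution of $(t_*,t_*+B]$ to $Y_{ij}(I)$, given $\mathcal F_{t_*}$. Then:*

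*(a) $\mu(I)\le C_1\big(1+B(\eta+k\gamma^2+g_{ij}^+)\big)$ for every bin.*

*(b) If $g_{ij}<0$, then $\mu(I)\le C_1\big(1+B(\eta^2/\varepsilon+k\gamma^2)\big)$ for the first bin whose lags are all at least $d_{ij}$.*

*(c) If $g_{ij}\ge0$, then $\mu(I)\ge c_1\eta B$ for every bin, and $\mu(I)\ge c_1g_{ij}B$ for the bin containing $d_{ij}$.*

(Proof in Appendix A.2.) Concentration then gives our main result.

**Theorem 1** *Assume (C1)–(C4) and the above bounds on degrees and weights. There are $c,C>0$, depending only on the model constants, such that if*
$$\delta\le c\varepsilon,\qquad k\gamma^2\le c\varepsilon,\qquad T\ge\frac C\varepsilon\log\frac n{\varepsilon\beta},$$
*then Algorithm 1, with suitable $\eta$ and $c_1$, returns $\operatorname{sign}(g_{ij})$ for all recorded pairs with probability at least $1-\beta$.*

(Proof in Appendix A.3.) The constants depend neither on $k$ nor on the number of hidden neurons. For example, consider a fully connected network of $N$ neurons with weights of size between $\varepsilon$ and $4\varepsilon$, where $\varepsilon=c/(16N)$. If $\delta\le c\varepsilon$, any recorded part of it is learned with high probability in time $O(N\log N)$.

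### 5.2 Strongly coupled networks

Let $\omega$ be the largest value, over recorded $i$, of $\sum_{l\text{ hidden}}g^+_{il}$. Private traffic included in $v_i$, as in Lemma 1, does not count towards $\omega$.

**Theorem 2** *Assume (C1)–(C5) and in-degrees at most $k$. There are $c,C>0$, depending only on $k$ and the model constants, such that if*
$$\delta\le c\varepsilon,\qquad \omega\le c\varepsilon,\qquad T\ge\frac C\varepsilon\log\frac n{\varepsilon\beta},$$
*then Algorithm 2, with suitable $\eta$ and $c_1$, returns $\operatorname{sign}(g_{ij})$ for all recorded pairs with probability at least $1-\beta$.*

(Proof in Appendix A.4.) Here neither the recorded weights nor the hidden inhibitory weights need to be small.

### 5.3 Limits for all algorithms

**Theorem 3** *There are numerical values of the model constants, and an absolute $c>0$, for which the following hold. Let $0<\varepsilon\le\gamma\le1/2$, $b=\varepsilon$ and $\beta\le1/4$.*

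*(a) Suppose that an estimator succeeds with probability at least $1-\beta$ on every network that satisfies (C1)–(C5), has no hidden neuron, and has at most one synapse, of weight $-\varepsilon$. Then*
$$T\ge c\Big(\frac1\varepsilon+\frac\delta{\varepsilon^2}\Big)\log\frac n\beta .$$
*If $\delta\le\varepsilon$, then also $T\ge c\,\varepsilon^{-1}\log(n/\varepsilon\beta)$.*

*(b) If $k\gamma^2\ge\varepsilon$, there are two networks satisfying (C1)–(C5), with degrees at most $k$ and weights in $[0,\gamma]$, whose recorded spike trains have the same law, although $g_{ij}=\varepsilon$ in one and $g_{ij}=0$ in the other. For $k=1$ and $\gamma=1/2$, they have $\omega\le2\varepsilon$.*

(Proof in Appendix A.5.) Thus the recording length in Theorems 1 and 2 is optimal, and their conditions on $k\gamma^2$ and $\omega$ can be relaxed by at most a constant factor. Moreover, a rate $\varepsilon^{-1}$ requires a resolution $\delta$ of order $\varepsilon$, up to a logarithmic factor.

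## 6 Conclusion and future work

For threshold neurons with instantaneous synapses, regular private noise and finely timed spikes, the optimal recording time is inversely proportional to the weakest weight, up to a logarithm. Hidden neurons do not change this order as long as $k\gamma^2\le c\varepsilon$. Once $k\gamma^2\ge\varepsilon$, they can make recovery impossible.

The results are theoretical, and the constants are not tuned for practice. Our upper bounds do not cover white noise, synapses with a finite rise time, or coarse timing. It also remains open whether the search over $n^k$ sets in Algorithm 2 can be avoided.

## Appendix A. Proofs of Theorems and Lemmas

Throughout, $\lambda=\rho(1+\rho)$, and $C$ denotes a constant that depends only on the model constants unless stated otherwise. Spikes of one neuron are more than one time unit apart. We begin with three auxiliary lemmas; in the first two, $\delta\le\eta\le\varepsilon/(8\rho)$.

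Let $\mathcal G_{i,t}$ be generated by $Z$, by $\mathcal V_i(t-1)$ and by the entire noise of all other neurons. By (C1), it determines $u_i$ up to $t$, the spikes of $i$ up to $t-1$, and all other spikes up to $t$. By independence, (C2) and (C3) hold given $\mathcal G_{i,t}$, with $\mathcal G_{i,t}$-measurable $a$ and $x$.

**Lemma 3** *For $t\ge1$,*
$$\mathbb E[y_i(t)\mid\mathcal G_{i,t}]\le\lambda\delta+\rho J_i^+(t).\tag{1}$$
*Let $t_a\ge1$ be a slot in $(t-2\eta,t]$. Let $Q\in\mathcal G_{i,t}$ be the event that $J_i^-(t_a)\ge b$, that the excitation arriving in $[t_a,t]$ totals at most $\varepsilon/4$, and that $i$ does not fire in $[t_a-r,t-r)$. On $Q$, the right side of (1) may be multiplied by $2\eta/\varepsilon$.*

*Proof* If $i$ is not refractory at a slot, then $h_i<0$ in the previous slot. Indeed, that slot either ends a refractory period or is a non-refractory slot without a spike. Hence $y_i(t)=1$ implies $X(a,x)$ with $a=-u_i(t-\delta)$ and $x=\rho\delta+J^+_i(t)$. Now (C2) gives (1).

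If $Q$ holds and $y_i(t)=1$, then $i$ is not refractory anywhere in $[t_a,t]$. So $h_i(t_a-\delta)<0\le h_i(t)$, and (C1) gives
$$v_i(t)-v_i(t_a-\delta)>b-\varepsilon/4-2\rho\eta\ge b/2 .$$
Apply (C3) with $\kappa=2\eta/\varepsilon$. □

Fix a frame and distinct recorded neurons $i,j$. Let $\mathcal N^i$ be the network, driven by the same noises, in which $i$ is prevented from firing after $t_1$. Define $\mathcal N^{ij}$ by silencing both neurons. Let $\mathcal H_i$ be generated by $\mathcal F_{t_1}$ and the noise of all neurons other than $i$. It determines the spikes of $\mathcal N^i$.

Call a slot $t\in[s_0,t_2-\eta]$ *clear* if, in $\mathcal N^i$, no inhibition reaches $i$ during $(t,t+\eta]$, and the inhibition during $(t',t]$ totals at most $t-t'$ for every slot $t'\in[t_1,t]$.

**Lemma 4** *On $E_i\cap E_j$ the following hold.*

*(i) Suppose that the inhibition reaching $j$ during $(t_1,t_2]$ in $\mathcal N^{ij}$ totals at most $1/4$. Given $\mathcal H_j$, neuron $j$ fires during $(s_0,s_0+1]$ in $\mathcal N^i$ with probability at least $p/4$.*

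*(ii) Let $t$ be an $\mathcal H_i$-measurable clear slot. Given $\mathcal H_i$, the first spike of $i$ after $t_1$ lies in $(t,t+\eta]$ with probability at least $p\eta$. If $J_i^+(t+\delta)\ge x$ in $\mathcal N^i$, where $x\le1$, this spike occurs at $t+\delta$ with probability at least $px$.*

*Proof* On $E_i$, neuron $i$ is silent in $[t_1-H,t_1]$. Let $\tilde h$ be its potential in $\mathcal N^i$. The true network agrees with $\mathcal N^i$ until the first slot after $t_1$ with $\tilde h\ge0$, and $i$ fires in that slot. The difference $\tilde h-v_i$ is $\mathcal H_i$-measurable.

Let $t\in[s_0,t_2]$, and let $U\subset[-1,0]$ be an interval. By (C1) and (C4), with conditional probability at least $p|U|$ we have $\tilde h(t)\in U$ and
$$\tilde h(t')-\tilde h(t'-\delta)\ge\delta+J_i^+(t')-J_i^-(t')\quad\text{for all }t'\in(t_1,t_2].$$
If $t$ is clear, this implies $\tilde h(t')\le\tilde h(t)$ for $t_1\le t'\le t$. Taking $U=[-\eta,0)$ or $U=[-x,0)$ proves (ii).

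For (i), apply the same argument to $j$ within $\mathcal N^i$, with $t=s_0$ and $U=[-1/2,-1/4)$. The silenced potential is then negative up to $s_0$ and positive at $s_0+1$. □

**Lemma 5** *Let $X_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Suppose that $\mathbb E[\sum_{t<t'\le t+B}X_{t'}\mid\mathcal F_t]\le M$ for every slot $t\ge0$, where $M\ge1$ and $B$ is an integer. Let $S_q$ be the sum over $((q-1)B,qB]$. For $0<\alpha\le1$,*
$$\Pr\Big\{\Big|\sum_{q=1}^m\big(S_q-\mathbb E[S_q\mid\mathcal F_{(q-1)B}]\big)\Big|\ge\alpha mM\Big\}\le2e^{-\alpha^2m/80}.$$

*Proof* Work conditionally on the start of a block with sum $S$. Summing over increasing $\ell$-tuples of slots and conditioning successively gives $\mathbb E\binom S\ell\le M^\ell$. Hence
$$\mathbb Ee^{S/(3M)}\le\mathbb E\big(1+\tfrac1{2M}\big)^S\le2 .$$
We have $S^2e^{S/(6M)}\le20M^2e^{S/(3M)}$. Taylor's formula therefore gives $\mathbb Ee^{zS}\le\exp(z\mathbb ES+20z^2M^2)$ for $|z|\le1/(6M)$. Iterate over the blocks and apply Markov's inequality with $z=\pm\alpha/(40M)$. □

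### A.1 Proof of Lemma 1

Constants here depend on the parameters in the lemma. The synaptic sum is at most $G'=G/(1-e^{-1/\tau_m})$ in size and decays at speed at most $G'/\tau_m$. Put $L=2+G'(1+1/\tau_m)$. The hidden traffic and its speed of decay are likewise bounded by a constant $A'$. Set $t_1=t_0+H+1$ and $t_2=t_1+D+3=t_0+F$.

Below we choose $A$ in terms of $L$, $A'$ and $D$ only. Then we choose $R$ with $Re^{-r/\tau_m}>A+A'+L$. Finally we choose $H$ so that the reset term and its speed are at most 1 after time $H-1$. This gives (C1).

Write $v^\circ$ for the interpolated term and $J'(t)$ for the excitatory jump of the traffic. Apart from the jumps of the traffic, $v_i$ is $K_0$-Lipschitz for some $K_0$. Given the traffic, $X(a,x)$ confines $v^\circ(t)$ to an interval of length $x+K_0\delta+J'(t)$. The two knots adjacent to $t$ are not yet revealed at $t-1$, so $v^\circ(t)$ has a bounded conditional density. Since $J'(t)$ has conditional mean $O(\delta)$, (C2) follows.

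For $\kappa<1/(4K_0)$, the event $R_\kappa$ requires spikes of two different hidden trains within the last $\lfloor\kappa\varepsilon/\delta\rfloor$ slots. By independence, the conditional expectation of $\delta+x+J'(t)$ on this event is $O(\kappa(\delta+x))$. This gives (C3). For larger $\kappa$, (C3) follows from (C2) by enlarging $\rho$.

Requiring all knots in the relevant interval to lie in $[-A,-A+1]$ gives $E_i$, and also (C5). With probability bounded below, no hidden spike occurs in $(t_1,t_2]$; the traffic is then determined by $\mathcal V_i(t_1)$. Use $v^\circ(t)$ and the successive increments as coordinates for the knots in $(t_1,t_2]$. This change of variables has unit Jacobian. So the set on which $v_i(t)\in U$ and all these increments lie in $[L+A',L+A'+1]$ has volume $|U|$. For large $A$, all its knots lie in $[-A/2,A/2]$, so the step from the knot at $t_1$ is steep as well. The joint density of the knots is bounded below, and (C4) follows. □

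### A.2 Proof of Lemma 2

All probabilities are conditional on $\mathcal F_{t_*}$. Put $W_{il}=\rho g_{il}^+$ and $w=\rho k\gamma$. The row and column sums of $W$ are at most $w$, which we make small by the choice of $c_0$. In particular $w\le1/32$, $\gamma\le1$ and $k\le1/\varepsilon$.

**Step 1: ancestry of spikes.** A *site* is a pair (neuron, slot). Using fresh randomness, give each spike at a site $(i,t)$ with $t\ge t_*+1$ a label. The label is either "spontaneous" or a neuron $l$, with probabilities proportional to $\lambda\delta$ and $W_{il}y_l(t-d_{il})$. In the second case, the spike at $(l,t-d_{il})$ is its *parent*. The *weight* of the label is $\lambda\delta$ or $W_{il}$, respectively.

We claim a product bound: *the probability that given distinct sites carry spikes with given labels is at most the product of the weights.* If a spike is also required at one site before $t_*+1$, the bound is multiplied by the probability of that spike.

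To prove this, take a latest site $(i,t)$. If another listed site of $i$ lies in $(t-1,t)$, the event is empty. Otherwise all the other requirements are determined by $\mathcal G_{i,t}$ and the other label variables. By (1), the conditional probability of the requirement at $(i,t)$ is at most its weight. Induction finishes the proof. The same argument applies in $\mathcal N^i$.

Call a spike *young* if its chain of parents ends at a spontaneous spike, and *old* otherwise. Spikes before $t_*+1$ are old. The possible chains of a young spike at a given site have total weight at most $\lambda\delta\sum_{q\ge0}w^q\le2\lambda\delta$.

An old spike at a time at least $t_*+1+\ell D$ descends, in more than $\ell$ steps, from a spike in $[t_*+1-D,t_*+1)$. Each neuron has at most $D$ spikes in that interval. Therefore, for each neuron,
$$\mathbb E\,\#\{\text{old spikes at times}\ge t_*+1+\ell D\}\le2Dw^{\ell+1}.\tag{2}$$

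**Step 2: pairs.** Let $l\ne j$, and let $\Lambda\subset[-H,H]$ consist of at most $2\eta/\delta$ consecutive lags. Count the pairs formed by a spike of $j$ at some $s\in(t_*-H,t_*+B]$ and a spike of $l$ in $s+\Lambda$. Each spike belongs to at most one pair. By (2), pairs containing an old spike contribute at most $C$ in expectation.

Fix $s$ and consider young pairs. Those with disjoint chains have total weight at most $(2\eta/\delta)(2\lambda\delta)^2$. Otherwise the chains first meet after $q$ steps from $l$ and $q'$ steps from $j$. The two paths of neurons determine the lag. So the total weight, over all lags, is at most
$$2\lambda\delta\sum_{q+q'\ge1}\big(W^q(W^\top)^{q'}\big)_{lj}.$$
Each term is at most $\rho\gamma w^{q+q'-1}$, so the terms with $q+q'\ge2$ sum to at most $5\rho\gamma w$. The term $(1,0)$ equals $W_{lj}$, and the term $(0,1)$ occurs only at a negative lag. Summing over $s$, the expected number of pairs is at most
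$$C(1+B\gamma)\ \text{ in general},\qquad C\big(1+B(\eta+k\gamma^2+g^+_{lj})\big)\ \text{ if }\Lambda\subset(0,\infty).\tag{3}$$
The second bound proves (a).

**Step 3: the gap.** The lags of the bin $I$ in (b) lie in $[d_{ij},d_{ij}+2\eta)$. For a slot $s$, put $t_a=s+d_{ij}$. Let $N(s)$ be the number of excitatory arrivals at $i$ in $[t_a,t_a+2\eta)$, plus the number of spikes of $i$ in $[t_a-r,t_a-r+2\eta)$.

If $y_j(s)=1$ and $N(s)=0$, the event $Q$ of Lemma 3 holds for every $t\in s+I$. Summing over the counted slots $t\in s+I$ with $t\ge t_*+1$, we get
$$\sum_t\mathbb E[y_j(s)y_i(t)]\le\mathbb E\Big[y_j(s)\Big(\frac{2\lambda\eta^2}\varepsilon+(\lambda\eta+\rho\gamma)N(s)\Big)\Big].$$
Neuron $j$ has at most $B+H$ relevant spikes. By (3), $\sum_s\mathbb E[y_j(s)N(s)]\le(k+1)C(1+B\gamma)$. Slots before $t_*+1$ add at most one count. Since $\eta\le\gamma$ and $k\gamma\le1$, (b) follows.

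**Step 4: other inhibitory inputs rarely interfere.** Let $g_{ij}\ge0$. Put $\ell=\lceil\log_2(2/\varepsilon)\rceil$, and fix a frame with $t_0\ge t_*+1+\ell D$. Fix a lag $\tau\in[0,D+1-\eta]$. We show that, in $\mathcal N^i$,
$$\Pr\{j\text{ fires at some }s\in(s_0,s_0+1]\text{ and }s+\tau\text{ is not clear}\}\le Cw.\tag{4}$$

By (2), the probability that $j$ or an inhibitory input of $i$ has an old spike after $t_0$ is at most $(k+1)2Dw^{\ell+1}\le2Dw$. It remains to consider young spikes.

Fix $s$ and put $t=s+\tau$. Let $\mathcal A_q$ be the set of sites from which an inhibitory spike would reach $i$ during $(t-q\gamma,t+\eta]\cap(t_1,t_2]$. Then $|\mathcal A_q|\le3kq\gamma/\delta$ and $(j,s)\notin\mathcal A_q$. Suppose that $\mathcal A_q$ carries fewer than $q$ spikes for every $q\ge1$. Then $t$ is clear, as one sees by taking $q=1$ and $q=\lceil(t-t')/\gamma\rceil$.

So we bound the probability that $(j,s)$ and $q$ sites of $\mathcal A_q$ all carry young spikes. Mark these $q+1$ sites. Their chains form a forest in which every tree contains a marked site.

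Regard the possible parent relations as undirected edges between sites, weighted by $W$. Every site has weighted degree at most $2w$. There are at most $4^e$ plane rooted trees with $e$ edges. Hence the trees with $e$ edges through a given site have total weight at most $\lambda\delta(8w)^e$, including the one spontaneous label. Their other vertices can be marked in at most $2^e$ ways. Trees through a given site with $q'$ further marks therefore have total weight at most
$$\lambda\delta\sum_{e\ge q'}(16w)^e\le2\lambda\delta(16w)^{q'}.$$

Put $f(z)=2\lambda\delta/(1-16wz)$. One tree contains $(j,s)$; choose one marked site in each of the other trees. By the product bound, the probability in question is at most the coefficient of $z^q$ in $f(z)(1+zf(z))^{|\mathcal A_q|}$. At $z=1/(32w)$ we have $f(z)=4\lambda\delta$ and $|\mathcal A_q|zf(z)\le q(1+\rho)$. The coefficient is thus at most
$$4\lambda\delta\,(32e^{1+\rho}w)^q .$$
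For small $w$, summing over $q\ge1$ and over the $1/\delta$ values of $s$ proves (4).

**Step 5: lower bounds.** The inhibition reaching $j$ during a frame totals at most $k\gamma F\le1/4$. Consider the event that $E_i\cap E_j$ holds, that $j$ fires in $\mathcal N^i$ at some $s\in(s_0,s_0+1]$, and that $s+\tau$ is clear. It is $\mathcal H_i$-measurable. By Lemma 4(i) and (4), its probability is at least $p^3/4-Cw\ge p^3/8$.

Apply Lemma 4(ii) at $t=s+\tau$. On the resulting event, $i$ does not fire in $(t_1,s]$, so the spike of $j$ also occurs in the true network. The frame therefore contributes to the bin $(\tau,\tau+\eta]$ with probability at least $p^4\eta/8$. Taking $\tau=d_{ij}-\delta$, it contributes at lag $d_{ij}$ with probability at least $p^4g_{ij}/8$.

For large $C_0$, the block contains at least $B/(2F)$ eligible frames. This proves (c) with $c_1=p^4/(16F)$. □

### A.3 Proof of Theorem 1

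We may assume $C_1\ge1\ge c_1$. Choose
$$a=\min\Big(\frac{c_1}{12C_1},\frac1{8\rho}\Big),\qquad \eta=\delta\Big\lfloor \frac{a\varepsilon}\delta\Big\rfloor,\qquad c=\min\Big(c_0,\frac{a^2}4\Big),\qquad B=\Big\lceil\frac{\max(C_0,4/a^2)}\varepsilon\Big\rceil .$$
Then $a\varepsilon/2\le\eta\le a\varepsilon$ and $k\gamma\le c_0$. Also $k\gamma^2\le\eta^2/\varepsilon$ and $B\eta^2/\varepsilon\ge1$. Suppose first that $T=mB$, and use Lemma 5 with $\alpha=c_1/(16C_1)$. Each of the following statements about a bin fails with probability at most $2e^{-\alpha^2m/80}$.

If $g_{ij}\le0$, Lemma 2(a) allows $M=3C_1\eta B\le c_1\varepsilon B/4$. Each count is then within $3c_1\eta T/16$ of the sum of its conditional block means. So every count is at most $7c_1\varepsilon T/16$, and there is no peak. There are two subcases.

- If $g_{ij}=0$, part (c) shows that every count is at least $13c_1\eta T/16$. There is no gap.
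- If $g_{ij}<0$, the block means in part (b) are at most $3C_1B\eta^2/\varepsilon\le c_1\eta B/4$. That count is at most $7c_1\eta T/16$, so it is a gap.

If $g_{ij}>0$, part (a) allows $M=4C_1g_{ij}B$. By part (c), the bin containing $d_{ij}$ has a count of at least $3c_1g_{ij}T/4$, which is a peak.

There are at most $n^2(D+1)/\eta$ counts, so $m\ge C\log(n/\varepsilon\beta)$ suffices. For general $T$, each count lies between the counts over $m=\lfloor T/B\rfloor$ and $m+1$ blocks. The margins above absorb this once $m\ge8$. □

### A.4 Proof of Theorem 2

Constants may now depend on $k$. Let $g_{ij}\ge0$, and fix $S$ and a frame. Let $P$ consist of $S$ and the presynaptic neurons of $i$ and $j$, with $i$ and $j$ removed. Then $|P|\le3k$. By (C4) and (C5), given $\mathcal F_{t_0}$, with probability at least $p^{3k+2}$ the event $E_i\cap E_j$ holds and all noises in $P$ stay at or below $-L$ on $[t_1-H,t_2]$.

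On this event $P$ is silent. So during $(t_1,t_2]$, neuron $j$ receives no input in $\mathcal N^{ij}$, and $i$ receives no inhibition in $\mathcal N^i$. Both parts of Lemma 4 apply, and the resulting spike of $i$ passes the silence check of Algorithm 2.

The frame thus contributes to any given bin with conditional probability at least $p^{3k+4}\eta/4$. If $g_{ij}>0$, it contributes at lag $d_{ij}$ with probability at least $p^{3k+4}\varepsilon/4$. Put $c_1=p^{3k+4}/(8F)$. By comparison with a binomial variable and Chernoff's bound, a given count is a gap with probability at most $e^{-c_1\eta T/8}$. If $g_{ij}>0$, the peak for $S$ is missed with probability at most $e^{-c_1\varepsilon T/8}$.

Now let $g_{ij}\le0$, and let $S$ be the set of recorded excitatory inputs of $i$. The silence check at $t$ is $\mathcal G_{i,t}$-measurable. When it is passed, only hidden excitation can reach $i$ during $(t-2\eta,t]$. Hidden excitation totals at most $\omega$ in any window of length 1. Suppose that $\omega\le\eta$. By (1), the conditional block mean of each $Y_{ij}^S(I)$ is at most
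$$1+(B+H)(\lambda\eta+\rho\omega)\le C_1(1+B\eta).$$

If $g_{ij}<0$, consider the first bin whose lags are all at least $d_{ij}$. A spike of $j$ at such a lag and a passed check imply the event $Q$ of Lemma 3. For this bin, the bound improves to $C_1(1+B\eta^2/\varepsilon)$.

Choose $a$ and $\eta$ as in Appendix A.3, with $c=a^2/4$ and $B=\lceil4/(a^2\varepsilon)\rceil$. The argument given there shows that this $S$ has no peak, and that it has a gap if $g_{ij}<0$.

Algorithm 2 is correct when all these statements hold. A union bound over at most $n^{k+2}(D+1)/\eta$ counts completes the proof. □

### A.5 Proof of Theorem 3

**Construction.** Take $D=L=2$, $r=22$, $H=23$ and $F=46$. Use local time $t\in(-35,11]$ in each frame, with $t_1=-12$ and $t_2=2$. There are no initial spikes.

Give each neuron an independent process $\zeta$, built as follows. Interpolate linearly a random walk that makes a step uniform on $[0,1/3]$ every $1/3$ time unit, and let $\zeta$ be its distance to $\frac13\mathbb Z$. Then $\zeta$ is 1-Lipschitz, and $\zeta(t)$ is uniform on $[0,1/6]$ given the past up to $t-1$.

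Each neuron *skips* each frame independently with probability $1/2$. A recorded neuron has noise $\zeta+z$, where $z=-60-R$ in skipped frames and on $[-35,-12]$. In the other frames,
$$z(t)=5t-R+\xi\min(t+12,1)\qquad(-12\le t\le10),$$
and $z$ returns linearly to $-60-R$ at $t=11$. Here $\xi$ is uniform on $[0,2R]$ and drawn afresh in each frame. Both $\xi$ and the decision to skip are revealed just after $t_1$.

One recorded neuron $i$, the target, has $R=50$. The other recorded neurons have $R=15$ and receive no input. A synapse of weight $g$ onto $i$ contributes $g(1-t')^+$ to $u_i$ at time $t'\ge0$ after the arrival. The total contribution will be at most 1 in size.

In a frame that it does not skip, each recorded neuron fires exactly once, in $(-11,10]$. Its refractory period ends while its noise is low. So (C1) holds. The noise is Lipschitz with a bounded conditional density, which gives (C2) and (C3) as in Appendix A.1. The variable $\xi$ and the skipping give (C4) and (C5) with $p=1/200$.

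Neurons with $R=15$ fire in $[-3.1,3]$, so $u_i$ vanishes outside $[-2.1,6]$. Put $\phi(t)=\zeta_i(t)+5t+u_i(t)$, and let $M$ be its running maximum over slots from $-11$ on. In a frame that $i$ does not skip, and given $\phi$,
$$\Pr\{i\text{ has fired by }t\}=\frac{50+M(t)}{100},\tag{5}$$
truncated to $[0,1]$. No truncation occurs on $[-3.1,6]$.

**Part (a).** Compare the empty network, with law $P_0$, to the network with one synapse $j\to i$ of weight $-\varepsilon$. Reveal to the estimator all processes $\zeta$, all skipping decisions, and the remainder of any frame in which a spike could already have occurred. At most $T$ frames are informative. Given the revealed variables and the spikes of the other neurons, the target's spikes in different frames are independent.

Consider a frame that neither $i$ nor $j$ skips, with arrival time $t_a$. Let $\phi_0=\zeta_i+5t$, whose increments lie in $[4\delta,6\delta]$. By (5), the likelihood ratio $\Gamma$ of the target's spike time is the increment of $M$ divided by that of $\phi_0$. We have $0\le\phi_0-M\le\varepsilon$, and $M(t)=\max(\phi_0(t_a-\delta),\phi(t))$ for $t\ge t_a$. If $t\ge t_a+\varepsilon/4$, then $M=\phi$ at both $t-\delta$ and $t$. Hence
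$$|\Gamma-1|\le\min(1,\varepsilon/\delta)\ \text{ on }[t_a,t_a+\varepsilon/4),\qquad|\Gamma-1|\le\varepsilon\ \text{ elsewhere}.$$
The first set has $P_0$-probability $O(\varepsilon+\delta)$. So $\mathbb E_0\Gamma^2\le1+C\varepsilon^2/(\varepsilon+\delta)$.

For some $j$, the estimator returns the graph with the single inhibitory edge $j\to i$ with $P_0$-probability at most $\beta/(n-1)$. The Cauchy–Schwarz inequality gives
$$(1-\beta)^2\le\frac\beta{n-1}\exp\Big(\frac{C\varepsilon^2T}{\varepsilon+\delta}\Big),$$
which proves the first bound.

If $\delta\le\varepsilon$, choose the delay uniformly among at least $1/(2\varepsilon)$ slots of $[1,2]$ that are at least $\varepsilon$ apart. For different delays the exceptional sets above are disjoint, so $\mathbb E_0\Gamma\Gamma'\le1+C\varepsilon^2$. Applying Cauchy–Schwarz to this mixture gives
$$\frac94\le\frac{(1-\beta)^2}\beta\le e^{C\varepsilon^2T}+2\varepsilon e^{C\varepsilon T}.$$
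For $\varepsilon\le1/4$, this fails when $C\varepsilon T\le\frac14\log(1/\varepsilon)$. Together with the first bound, which also covers $\varepsilon>1/4$, this proves the second.

**Part (b).** The first network has one synapse $j\to i$, of weight $\varepsilon$ and delay 2. The second has instead $k$ hidden relays $j\to l\to i$, with all delays equal to 1.

A relay has noise $-\zeta+z$, where $z=-3$ in skipped frames, on $[-35,-12]$ and at $11$. In the other frames $z=0$ on $[-11,10]$, with linear transitions. Its input from $j$ is $(\gamma-2t')^+$ at time $t'$ after the arrival. The relays satisfy (C1)–(C3) and (C5).

This input decays faster than the noise can rise, and $\zeta>0$ almost surely in every slot. So a relay can fire only in the arrival slot. It does so with probability $\pi=\frac12\min(6\gamma,1)\ge\gamma$, independently across relays and frames.

Give each synapse $l\to i$ the weight $\varepsilon/(k\pi)$. This is at most $\gamma$ because $\varepsilon\le k\gamma^2$. Two time units after a spike of $j$, the target receives a random jump with mean $\varepsilon$ and size at most $\varepsilon/\pi\le1$.

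In both networks $\phi$ is increasing, so $M=\phi$ and (5) is affine in the jump. Averaging over the relays therefore gives exactly the law of the first network. This holds independently in each frame, given $\zeta_i$, the target's skipping decisions and the other recorded spikes. The recorded spike trains thus have the same law. For $k=1$ and $\gamma=1/2$, the relay's outgoing weight is $2\varepsilon$. □
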